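# $\phi$-UPDATE IN SELF-PLAY: LAST-ITERATE CONVERGENCE IN ZERO-SUM MATRIX GAMES WITHOUT OPTIMISM OR REGULARIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $\phi$-update of Li, Liu and Wei multiplies each action probability by a function $\phi$ of its current advantage. Its standard instance, multiplicative weights, can diverge when two players run it against each other. We show that a different $\phi$ removes this failure. Let $\phi(t)=1+\max\{t,0\}^p$ with $p>96n$. With exact advantages and full-support initial policies, the duality gap of the last iterate then tends to zero in every zero-sum matrix game with at most $n$ actions per player. Writing $\delta=96n/p$, the rate is $O(k^{-(1-\delta)/p})$ for a constant step size at most $1/2$, and $O(k^{-(1-\delta)/2})$ for a step size that each player computes from its own advantages. Both rates are uniform over payoffs in $[0,1]$. The result extends to finite-horizon Markov games, with a larger degree, stage-dependent step sizes and a constant exponential in the horizon.

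We also prove converses for non-decreasing $\phi$ such that $\phi(t)-\phi(0)$ behaves like $t^p$, $p\ge1$, as $t\downarrow0$. With a constant step size, a uniform rate requires $\phi$ to be constant just left of zero, and it requires $p=\Omega(n)$. The best uniform rate in this class is therefore $k^{-\Theta(1/n)}$.

## 1 INTRODUCTION

A zero-sum matrix game is given by a payoff matrix $M$ with entries in $[0,1]$. The row player picks a policy $x$ to maximize $x^\top My$, and the column player picks a policy $y$ to minimize it. The quality of a pair of policies is measured by the duality gap

$$\mathrm{Gap}(x,y):=\max_{x'}x'^\top My-\min_{y'}x^\top My',\tag{1}$$

which vanishes exactly at the Nash equilibria.

In self-play, both players run the same policy optimization method simultaneously, and each treats the other as part of the environment. Since the current policy is the one deployed, one wants the last iterate to have a small gap. Methods that converge in every Markov decision process (MDP) can fail this requirement in a $2\times2$ game. The usual remedies add a prediction, a regularizer or an average to the update. We ask whether it is enough to change how advantages are converted into weights.

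### 1.1 RELATED WORKS

**$\phi$-update** Li et al. (2025) introduce the rule $\pi^+(a|s)\propto\pi(a|s)\phi(\eta A^\pi(s,a))$, where $\eta$ may depend on the state and the policy. It contains softmax natural policy gradient (NPG) and Hadamard policy gradient. In discounted MDPs, they prove value convergence for every continuous, positive, strictly increasing $\phi$, and policy convergence under a regularity condition at zero. Li & Wei (2026) prove policy convergence for mirror descent with decomposable mirror maps. Both papers concern a single agent.

**Multiplicative weights and its modifications** In a matrix game, softmax NPG is the multiplicative weights update (MWU). It moves away from interior equilibria (Bailey & Piliouras, 2018), and its continuous-time limit is recurrent in games that have one (Mertikopoulos et al., 2018). Optimistic MWU converges when the equilibrium is unique (Daskalakis & Panageas, 2019; Wei et al., 2021), but has no last-iterate rate that is uniform over $2\times2$ games (Cai et al., 2024). The projected optimistic gradient method has a uniform $O(k^{-1/2})$ rate (Cai et al., 2022). Faster rates are available through regularization (Cen et al., 2021) or by playing averages of internal iterates (Cai et al., 2025). Results for Markov games use devices such as separate time scales for the players (Daskalakis et al., 2020) or regularization with a slowly updated critic (Cen et al., 2023).

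**Evolutionary dynamics** The continuous-time dynamics of Brown & von Neumann (1950) add the positive part of the advantage to the policy, and converge in zero-sum games. Hofbauer & Sandholm (2009) extend their energy argument to a large family that includes powers of the positive part. This is the closest earlier technique. Our energy is a policy-weighted version of theirs, normalized like the polynomial potentials of Cesa-Bianchi & Lugosi (2003). Those dynamics are additive, so they can revive an action of zero probability. Multiplicative dynamics with nonlinear payoff dependence appear in Hofbauer & Weibull (1996), and Hofbauer & Schlag (2000) study imitation rules that stabilize $2\times2$ cyclic games.

### 1.2 MOTIVATION AND CONTRIBUTION

In an MDP, every strictly increasing $\phi$ reaches the optimal value, so the choice of $\phi$ mainly affects speed. In a game it decides convergence. If $\phi'(0)>0$, the update has the same linearization at the equilibrium of matching pennies as MWU with a rescaled step size. This linearization is an expanding rotation, so the equilibrium is repelling under every constant step size. We therefore move from the first rule below to the second:

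$$\begin{aligned}\text{(Softmax NPG / MWU)}\quad&\pi^+(a)\propto\pi(a)\exp(\eta A(a)),\\ \text{(One-sided power update)}\quad&\pi^+(a)\propto\pi(a)\big(1+(\eta A(a))_+^p\big),\end{aligned}$$

where $t_+=\max\{t,0\}$. All results assume exact advantages and full-support initial policies.

**Last-iterate convergence** For $p>96n$ and the step sizes of Section 2.2, the one-sided power update drives the gap to zero in every game with at most $n$ actions per player (Theorem 3.1). From the uniform policies, with a normalized step size and $p=\Theta(n\log(n/\varepsilon))$, every iterate after the first $O(n\varepsilon^{-2}\log^2(n/\varepsilon))$ has gap at most $\varepsilon$. Each player stores only its current policy and observes only its own advantages. To our knowledge, no multiplicative rule of this kind was known to converge in all zero-sum games of a given size. Theorem 3.2 treats finite-horizon Markov games, for $p>96n|\mathcal S|^2$ and with a constant exponential in the horizon.

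**Necessity of the design** Consider scaling functions of finite order at zero, as defined in Section 2.2. With a constant step size, those that penalize every negative advantage have no uniform rate (Theorem 3.3). The others can cycle forever if their order is at most $(n-6)/15$ (Theorem 3.4).

**Optimal exponent** In the same class, the best exponent of a uniform rate with constant step size is $\Theta(1/n)$ (Theorem 3.5).

## 2 NOTATIONS, SETTINGS AND $\phi$-UPDATE IN SELF-PLAY

### 2.1 NOTATIONS AND SETTINGS

Each player has at most $n$ actions, where $n\ge2$. Their advantage functions are

$$A(a)=(My)_a-x^\top My,\qquad B(b)=x^\top My-(M^\top x)_b.$$

Each has mean zero under its owner's policy, and $\mathrm{Gap}(x,y)=\max_aA(a)+\max_bB(b)$. We write $A^k,B^k,\mathrm{Gap}_k$ for these quantities at $(x^k,y^k)$. The smallest probability in the initial policies is denoted by $\beta>0$. For a policy $\pi$ and a given $p$, let

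$$\|u\|_\pi:=\Big(\sum_a\pi(a)|u(a)|^{p+1}\Big)^{1/(p+1)}.$$

A finite-horizon zero-sum Markov game has a finite state space partitioned into stages, $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$. At $s\in\mathcal S_h$ the players act simultaneously, and the row player receives $r(s,a,b)\in[0,1]$. The game then moves to $\mathcal S_{h+1}$, or ends if $h=H$. The values of a policy pair are

$$Q_s(a,b)=r(s,a,b)+\mathbb E_{s'\sim P(\cdot|s,a,b)}V^{x,y}(s'),\qquad V^{x,y}(s)=x_s^\top Q_sy_s,$$

with zero continuation value at stage $H$. The advantages $A(s,\cdot)$ and $B(s,\cdot)$ are those of the matrix $Q_s$, and

$$\mathrm{Gap}(x,y):=\max_s\Big[\max_{x'}V^{x',y}(s)-\min_{y'}V^{x,y'}(s)\Big].$$

Matrix games are the case $H=|\mathcal S|=1$.

### 2.2 $\phi$-UPDATE AND ASSUMPTIONS

**Definition 2.1** (Self-play). *Given step sizes $\eta_x^k,\eta_y^k>0$, the players update simultaneously by*

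$$x^{k+1}(a)\propto x^k(a)\,\phi\big(\eta^k_xA^k(a)\big),\qquad y^{k+1}(b)\propto y^k(b)\,\phi\big(\eta_y^kB^k(b)\big).$$

*In a Markov game, this update is made at every state.*

**Assumptions.** Throughout, $\phi$ is continuous, positive and non-decreasing on an interval containing all its arguments. We use two further terms.

- $\phi$ has *finite order* $p\in[1,\infty)$ if $(\phi(t)-\phi(0))/t^p$ has a finite positive limit as $t\downarrow0$.
- $\phi$ is *one-sided* if it is constant on $[-t_0,0]$ for some $t_0>0$. Otherwise it is *two-sided*, and $\phi(-t)<\phi(0)$ for all $t>0$.

All examples in Li et al. (2025) are two-sided and of finite order. Our positive results use

$$\phi_p(t):=1+t_+^p.$$

For $p>1$, this function meets their positivity and regularity assumptions, but it is not strictly increasing on the negative axis. Theorem 3.3 explains this departure.

**Step sizes.** A player with policy $\pi$ and advantage $A$ computes $R=\|A_+\|_\pi$ and uses

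$$\eta=\big(cR^{\,q-1-p}\big)^{1/p},\qquad q\in\{3,\ p+1\},\tag{2}$$

where $c>0$ is fixed. If $R=0$, then $A=0$ and the policy is unchanged. The choice $q=p+1$ gives the *constant* step size $\eta=c^{1/p}$. The choice $q=3$ gives the *normalized* step size, for which

$$\pi^+(a)\propto\pi(a)\Big(1+cR^2\big(A(a)_+/R\big)^p\Big).$$

## 3 CONVERGENCE ANALYSIS OF $\phi$-UPDATE IN SELF-PLAY

We state the results here with their main ideas. Complete proofs are in Appendices A, B and C. Numerical constants have not been optimized.

### 3.1 LAST-ITERATE CONVERGENCE IN MATRIX GAMES

**Theorem 3.1** (Last-Iterate Convergence). *Let $p>96n$ and $\delta=96n/p$. Suppose both players use $\phi_p$ and the step size (2), with the same $q$ and the same $0<c\le1/(512p)$. For every matrix game with at most $n$ actions per player and every full-support initialization,*

$$\forall k\ge1:\qquad\mathrm{Gap}_k\le3\,\beta^{-\delta/16}\Big(\frac{16}{\delta ck}\Big)^{\frac{1-\delta}{q-1}}.$$

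*In particular:*

*(a) Every constant step size $\eta\le1/2$ gives $\mathrm{Gap}_k\le3\eta^{-1}\beta^{-\delta/16}\big(16/(\delta k)\big)^{(1-\delta)/p}$.*

*(b) The normalized step size with $c=1/(512p)$ gives $\mathrm{Gap}_k\le3\beta^{-\delta/16}\big(2^{20}n/(\delta^2k)\big)^{(1-\delta)/2}$.*

The proof follows the energy $\rho=(\|A_+\|_x^q+\|B_+\|_y^q)^{1/q}$. Because the game is zero-sum, the first-order effects of the players on each other cancel, while each player's own improvement lowers the energy. However, the norms depend on the policies, so the energy rises when a rare good action gains probability. It is therefore not a Lyapunov function.

We control these rises over the whole trajectory. Since $\phi_p\ge1$, an action loses probability only through normalization. Its total multiplicative growth is thus bounded by the total normalization divided by $\beta$. This growth enters $\rho$ with an exponent of order $1/p$ for each action, so the decrease wins once $p$ is a large multiple of $n$. See Appendix B.

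**Remark 3.1.** *Take uniform initial policies, $\varepsilon\le1/2$ and $\delta=1/(2\log(n/\varepsilon))$. Then $\beta^{-\delta}$ and $\varepsilon^{-\delta}$ are bounded by absolute constants. Part (b) gives $\mathrm{Gap}_k\le\varepsilon$ for all $k\ge Cn\varepsilon^{-2}\log^2(n/\varepsilon)$, where $C$ is absolute.*

**Remark 3.2.** *By compactness, the distance from $(x^k,y^k)$ to the set of equilibria tends to zero. The policies therefore converge whenever the equilibrium is unique. The theorem also covers play against a fixed opponent, who can be modeled as a player with one action.*

### 3.2 FINITE-HORIZON MARKOV GAMES

In a Markov game, $Q_s$ changes whenever a later policy changes. We compensate by scaling down the advantages of earlier stages. Let $K=128|\mathcal S|+1$ and $\kappa_h=K^{h-H}/H$. At $s\in\mathcal S_h$, a player with local policy $\pi$ and local advantage $A$ uses

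$$\eta=\kappa_h\big(cR^{\,q-1-p}\big)^{1/p},\qquad R=\|\kappa_hA_+\|_\pi.\tag{3}$$

For $q=p+1$, this is a constant that depends only on the stage.

**Theorem 3.2** (Markov Games). *Let $p>96n|\mathcal S|^2$, $\delta=96n|\mathcal S|^2/p$, $q\in\{3,p+1\}$ and $0<c\le1/(512|\mathcal S|p)$. Suppose both players use $\phi_p$ and (3) from full-support initial policies. Then*

$$\forall k\ge1:\qquad\mathrm{Gap}_k\le HK^H\beta^{-\delta/16}\Big(\frac{16|\mathcal S|}{\delta ck}\Big)^{\frac{1-\delta}{q-1}}.$$

Here $Q_s$ is the exact value of the current policy pair, and the two players run on the same time scale.

### 3.3 LOWER BOUNDS AND THE OPTIMAL EXPONENT

We first show that penalizing negative advantages rules out a uniform rate.

**Theorem 3.3** (Two-Sided Scaling Functions). *Let $\phi$ be two-sided and of finite order, and let both players use a constant step size $\eta>0$. There is $c_0>0$ such that, for every $N$, some $2\times2$ game started from the uniform policies has $\mathrm{Gap}_k\ge c_0$ for some $k\ge N$.*

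One player drifts slowly while the other suppresses an action that it will later need. This is the mechanism found by Cai et al. (2024) for optimistic MWU, adapted to general $\phi$. See Appendix C.1.

One-sided functions avoid this problem, but they need a high order.

**Theorem 3.4** (Low-Order Scaling Functions). *Let $\phi$ be one-sided of order $p\ge1$, and let $n\ge15p+6$. There are an $n\times n$ game, a full-support initialization $x^0=y^0$ and $t_0>0$ with the following property. If the players share a step size $\eta_k$ with $\eta_k\|A^k\|_\infty\le t_0$ in every iteration, then*

$$\forall k\ge0:\qquad\mathrm{Gap}_k\ge\frac1{6n}.$$

*This covers all sufficiently small constant step sizes and, for $\phi=\phi_p$, the normalized step size with all sufficiently small $c$. For any other constant step size, the gap stays bounded away from zero in a rescaled game.*

The game is rock-paper-scissors on a cycle of length $n$. A wave of probability travels around the cycle, and each action overshoots its predecessor before it is stopped. See Appendix C.2. Thus the requirement $p=\Omega(n)$ in Theorem 3.1 is sharp up to a constant factor.

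Call $\alpha\ge0$ *attainable for size $n$* if some $\phi$ of finite order and some common constant step size give

$$\sup_{M\in[0,1]^{n\times n}}\mathrm{Gap}_k=O(k^{-\alpha})$$

for every full-support initialization. The implied constant may depend on the initialization. Let $\alpha^*(n)$ be the supremum of the attainable exponents.

**Theorem 3.5** (Optimal Exponent for Constant Step Sizes). *For $n\ge7$,*

$$\frac1{384\,n}\le\alpha^*(n)\le\frac{15}{n-6}.$$

See Appendix C.3. In contrast, Theorem 3.1(b) shows that policy-dependent step sizes attain every exponent below $1/2$.

## 4 CONCLUSION AND FUTURE WORK

A suitable scaling function makes multiplicative self-play converge in zero-sum matrix games at a rate independent of the payoffs. Among functions of finite order used with a constant step size, such a rate requires a one-sided function whose order grows linearly with the number of actions.

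Several questions remain. We have not proved that the policies select a single equilibrium when there are several. Our Markov game argument uses the ordering of the stages and does not cover discounted games. It also does not cover sampled advantages. Finally, our constants are large, and we make no claim about practical performance.

# Appendix

## A USEFUL LEMMAS

**Lemma A.1.** *If $M$ has entries in $[0,1]$ and the vectors $d,e$ each sum to zero, then $|d^\top Me|\le\|d\|_1\|e\|_1/2$.*

*Proof.* Subtracting $1/2$ from every entry of $M$ leaves $d^\top Me$ unchanged. □

**Lemma A.2.** *Let $3\le q\le p+1$, $R=\|u_+\|_\pi$ and $\|e\|_\infty\le D$. Then*

$$\|(u+e)_+\|_\pi^q\le R^q+qR^{q-1-p}\sum_a\pi(a)u(a)_+^pe(a)+\frac{qp}2(R+D)^{q-2}D^2,$$

*where the middle term is zero if $R=0$.*

*Proof.* For $t\in[0,1]$, let $r(t)=\|(u+te)_+\|_\pi$, $E=r^{p+1}$ and $F=r^q$. The function $r$ is $D$-Lipschitz, so $r\le R+D$. The function $E$ is $C^2$, and Jensen's inequality gives

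$$|E'|\le(p+1)r^pD,\qquad0\le E''\le(p+1)p\,r^{p-1}D^2.$$

Wherever $r>0$,

$$F''=\frac q{p+1}r^{q-p-1}E''-\frac{q(p+1-q)}{(p+1)^2}r^{q-2p-2}(E')^2\le qp\,r^{q-2}D^2.$$

The same bounds give $F'=O(r^{q-1})$ and $F''=O(r^{q-2})$. Since $q\ge3$, $F$ is also $C^2$ at the zeros of $r$, where $F'=F''=0$. Taylor's theorem gives the claim. □

**Lemma A.3.** *In a Markov game,*

$$\mathrm{Gap}(x,y)\le\sum_{h=1}^H\Big(\max_{s\in\mathcal S_h,\,a}A(s,a)+\max_{s\in\mathcal S_h,\,b}B(s,b)\Big).$$

*Proof.* By telescoping, $V^{x',y}(s)-V^{x,y}(s)$ is the expected sum of $A(s_h,a_h)$ along a trajectory of $(x',y)$ from $s$. This is the performance difference lemma (Kakade & Langford, 2002). The same identity holds for the column player, and every maximum above is non-negative. □

## B PROOFS OF RESULTS IN SECTIONS 3.1 AND 3.2

We work under the assumptions of Theorem 3.2. For $H=|\mathcal S|=1$ they are the assumptions of Theorem 3.1.

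**Additional notations** An *agent* is a pair consisting of a state and a player. There are $J=2|\mathcal S|$ agents, and

$$K=64J+1,\qquad c\le\frac1{256Jp},\qquad\delta=\frac{24nJ^2}p.$$

For an agent $i$ at stage $h$, let $\pi_i$ be its policy and let $u_i$ be its advantage multiplied by $\kappa_h$. Then $\|u_i\|_\infty\le1$ and $\langle\pi_i,u_i\rangle=0$. Define

$$R_i=\|(u_i)_+\|_{\pi_i},\qquad R=\max_iR_i\le1,\qquad\rho=\Big(\sum_iR_i^q\Big)^{1/q},\qquad\sigma=cR^{q-1}.$$

The update multiplies $\pi_i(a)$ by $1+z_i(a)$ and normalizes, where

$$z_i(a)=cR_i^{q-1}\big(u_i(a)_+/R_i\big)^p,$$

and $z_i=0$ if $R_i=0$. Put $z=\max_{i,a}z_i(a)$, $w_i(a)=\pi_i(a)z_i(a)$ and $\lambda_i=\sum_aw_i(a)$. Jensen's inequality and the definition of $R_i$ give

$$\lambda_i\le cR_i^{q-1}\le\sigma,\qquad\langle w_i,u_i\rangle=cR_i^q.$$

A superscript $+$ denotes the next iterate, and $\Delta$ denotes the change in one iteration. Since $(1+\lambda_i)\pi_i^+=\pi_i+w_i$,

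$$\Delta\pi_i=w_i-\lambda_i\pi_i^+,\qquad\|\Delta\pi_i\|_1\le2\sigma,\qquad I_i:=\langle\Delta\pi_i,u_i\rangle=\frac{cR_i^q}{1+\lambda_i}\in[0,\sigma R].\tag{4}$$

**Proof sketch** Lemma B.1 shows that $\rho$ contracts up to a small power of $1+z$. Lemma B.2 bounds the product of these factors along the trajectory. We then compare iterate $k$ with the initial iterate and with the earlier iterate of smallest $R$, and interpolate between the two bounds.

### B.1 THE ONE-STEP INEQUALITY

**Lemma B.1.** *In every iteration,*

$$\rho^+\le\rho\,(1+z)^{2/(p+1)}e^{-\sigma/(4J)}.$$

*Proof.* If $R=0$, nothing changes and both sides vanish. Assume $R>0$.

*Step 1: change of the payoff matrices.* Fix $s\in\mathcal S_h$. Write $x,y$ for the two policies at $s$, and use the same letters to index the two agents. Let $M=\kappa_hQ_s$, whose entries lie in $[0,1]$. By (4), $\Delta x^\top My=I_x$ and $x^\top M\Delta y=-I_y$. Hence

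$$\kappa_h\Delta V(s)=(x^+)^\top(\Delta M)y^++I_x-I_y+\Delta x^\top M\Delta y.$$

We have $|I_x-I_y|\le\sigma R$. Lemma A.1 gives $|\Delta x^\top M\Delta y|\le2\sigma^2\le\sigma R$.

Let $\epsilon_h$ be the largest absolute entry of $\Delta M$ over all states of stage $h$. Then $\epsilon_H=0$. Since $\kappa_{h-1}=\kappa_h/K$, the last display gives $\epsilon_{h-1}\le(\epsilon_h+2\sigma R)/K$. Therefore

$$\epsilon_h\le\frac{2\sigma R}{K-1}=\frac{\sigma R}{32J}\qquad\text{for all }h.\tag{5}$$

*Step 2: cancellation between the players.* With $e_a$ the $a$-th unit vector, $u_x(a)=(e_a-x)^\top My$. Thus

$$\Delta u_x(a)=(e_a-x^+)^\top M\Delta y-I_x+(e_a-x^+)^\top(\Delta M)y^+.\tag{6}$$

The analogous formula holds for the column player, with $-M^\top$ in place of $M$. By Lemma A.1, (4) and (5), every agent satisfies

$$\|\Delta u_i\|_\infty\le2\sigma+\sigma R+\frac{\sigma R}{16J}\le4\sigma.\tag{7}$$

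Multiply (6) by $w_x(a)$ and sum over $a$. By (4), $\sum_aw_x(a)(e_a-x^+)=\Delta x$. Doing the same for the column player gives

$$\begin{aligned}\langle w_x,\Delta u_x\rangle&=\Delta x^\top M\Delta y-\lambda_xI_x+\Delta x^\top(\Delta M)y^+,\\ \langle w_y,\Delta u_y\rangle&=-\Delta x^\top M\Delta y-\lambda_yI_y-(x^+)^\top(\Delta M)\Delta y.\end{aligned}$$

The first terms cancel exactly, and each last term is at most $2\sigma\epsilon_h$ in absolute value. Let $*$ be an agent with $R_*=R$. Summing over the states and using $\sigma R=cR^q$, we obtain

$$\sum_i\langle w_i,\Delta u_i\rangle\le-\lambda_*I_*+\frac{\sigma^2R}{16}=-cR^q\Big(\frac{\lambda_*}{1+\lambda_*}-\frac\sigma{16}\Big).\tag{8}$$

*Step 3: the energy with the old weights.* Let $\tilde\rho^{\,q}=\sum_i\|(u_i^+)_+\|_{\pi_i}^q$. Apply Lemma A.2 to each agent with $D=4\sigma$. The first-order term is $(q/c)\langle w_i,\Delta u_i\rangle$.

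Since $R_i+4\sigma\le R(1+4c)$ and $(1+4c)^{q-2}\le e^{4cp}\le2$, the second-order terms sum to at most

$$16Jqp\,R^{q-2}\sigma^2=16Jpc\cdot q\sigma R^{2q-3}\le\frac{q\sigma R^q}{16}.$$

Here we used $q\ge3$ and $R\le1$. Together with (8), this gives

$$\tilde\rho^{\,q}\le\rho^q-qR^q\Big(\frac{\lambda_*}{1+\lambda_*}-\frac\sigma8\Big).\tag{9}$$

*Step 4: two cases.* Suppose first that $\lambda_*\ge\sigma/2$. Then $\lambda_*/(1+\lambda_*)\ge3\sigma/8$. Since $R^q\ge\rho^q/J$, inequality (9) gives $\tilde\rho\le\rho e^{-\sigma/(4J)}$.

Suppose instead that $\lambda_*<\sigma/2$. From

$$\sigma R=\langle w_*,u_*\rangle\le\lambda_*\max_au_*(a)$$

we get $\max_au_*(a)\ge2R$, and hence $z\ge2^p\sigma$. As $(p+1)\sigma\le1$,

$$e^{(p+1)\sigma/4}\le1+(p+1)\sigma\le1+z.$$

Using (9), $R\le\rho$ and $J\ge2$, we find

$$\tilde\rho\le\rho e^{\sigma/8}\le\rho e^{-\sigma/(4J)}e^{\sigma/4}\le\rho e^{-\sigma/(4J)}(1+z)^{1/(p+1)}.$$

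This last bound therefore holds in both cases. Finally, $\pi_i^+(a)\le(1+z)\pi_i(a)$ implies $\rho^+\le(1+z)^{1/(p+1)}\tilde\rho$. □

### B.2 THE TOTAL GROWTH OF THE WEIGHTS

From now on $\rho_k,\sigma_k$ and $z^{(k)}$ denote the values of $\rho,\sigma$ and $z$ at iteration $k$. Let $\tau_k=\sum_{j<k}\sigma_j$.

**Lemma B.2.** *For all $k,i,a$,*

$$\pi_i^k(a)\ge\beta e^{-\tau_k},\qquad\prod_{j<k}\big(1+z^{(j)}\big)\le\big(e^{\tau_k}/\beta\big)^{nJ}.$$

*Proof.* The update gives

$$\pi_i^k(a)=\pi_i^0(a)\prod_{j<k}\frac{1+z_i^{(j)}(a)}{1+\lambda_i^{(j)}}\ge\beta e^{-\tau_k}\prod_{j<k}\big(1+z_i^{(j)}(a)\big).$$

Every factor in the last product is at least one, which proves the first claim. Since $\pi_i^k(a)\le1$, that product is at most $e^{\tau_k}/\beta$. Multiply these bounds over the at most $nJ$ pairs $(i,a)$, and use $1+z^{(j)}\le\prod_{i,a}(1+z_i^{(j)}(a))$. □

### B.3 PROOFS OF THEOREMS 3.1 AND 3.2

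Fix $k\ge1$ and let $g_k=\max_{i,a}u_i^k(a)$. Since $\pi_i^k(a)u_i^k(a)_+^{p+1}\le\rho_k^{p+1}$, Lemma B.2 gives

$$g_k\le\rho_k\big(e^{\tau_k}/\beta\big)^{1/(p+1)}.$$

Iterate Lemma B.1 from any $j\le k$ and apply Lemma B.2 again. The result is

$$g_k\le\rho_j\big(e^{\tau_k}/\beta\big)^{\frac{2nJ+1}{p+1}}e^{-(\tau_k-\tau_j)/(4J)}.$$

The exponent satisfies $(2nJ+1)/(p+1)\le3nJ/p=\delta/(8J)$. Put $t=\tau_k/(4J)$ and $b=J^{1/3}\beta^{-\delta/16}$.

Taking $j=0$ and using $\rho_0\le J^{1/3}$ gives

$$g_k\le b\,e^{-(1-\delta/2)t}.\tag{10}$$

Next take $j<k$ with $\sigma_j\le\tau_k/k$. Since $\rho_j\le J^{1/3}(\sigma_j/c)^{1/(q-1)}$,

$$g_k\le b\,e^{\delta t/2}\Big(\frac{4Jt}{ck}\Big)^{1/(q-1)}.\tag{11}$$

Let $\alpha=(1-\delta)/(q-1)\in(0,1)$. Raise (10) to the power $\delta$, raise (11) to the power $1-\delta$, and multiply. Since $v^\alpha e^{-v}\le1$ for $v=\delta t/2\ge0$,

$$g_k\le b\,e^{-\delta t/2}\Big(\frac{4Jt}{ck}\Big)^\alpha\le b\Big(\frac{8J}{\delta ck}\Big)^\alpha.\tag{12}$$

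In a matrix game, $J=2$ and $\mathrm{Gap}_k\le2g_k$. As $2^{4/3}<3$, (12) gives the main bound of Theorem 3.1. Part (a) follows by taking $q=p+1$ and $c=\eta^p\le2^{-p}\le1/(512p)$. Part (b) follows from $p=96n/\delta$ and $16\cdot512\cdot96<2^{20}$.

In a Markov game, Lemma A.3 gives

$$\mathrm{Gap}_k\le2g_k\sum_h\kappa_h^{-1}\le4HK^{H-1}g_k.$$

Since $4J^{1/3}\le K$, Theorem 3.2 follows from (12). □

## C PROOFS OF RESULTS IN SECTION 3.3

Multiplying $\phi$ by a constant does not change the update, so we assume $\phi(0)=1$.

### C.1 PROOF OF THEOREM 3.3

In this proof, $x$ and $y$ denote the probabilities of the players' second actions. Their logits are $X=\log\frac x{1-x}$ and $Y=\log\frac y{1-y}$. For small $\varepsilon>0$, consider the game with expected payoff

$$\tfrac12+\tfrac12\big[y(\tfrac34-x)+\varepsilon x\big].$$

Its entries lie in $[0,1]$. Let $\psi(t)=\log\phi(\eta t/2)$ and $\Gamma(\pi,d)=\psi((1-\pi)d)-\psi(-\pi d)$. The update is

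$$X^+=X+\Gamma(x,\varepsilon-y),\qquad Y^+=Y+\Gamma(y,x-\tfrac34).$$

The function $\Gamma(\pi,d)$ is non-decreasing in $d$ and has the sign of $d$. Define

$$b_0=\min\{\psi(\tfrac1{16}),-\psi(-\tfrac1{16})\},\qquad b_1=\psi(1)-\psi(-1),\qquad v=\psi(\varepsilon)-\psi(-\tfrac{5\varepsilon}8).$$

Our assumptions give $b_0>0$ and $v>0$, and $v\to0$ as $\varepsilon\to0$. One step raises $Y$ by at most $b_1$. If $x\le5/8$, it lowers $Y$ by at least $b_0$, because $\max\{y,1-y\}\ge1/2$.

*The second column is suppressed.* While $y\ge\varepsilon$, $x$ does not increase. Hence there is a first time $k_0$ with $y<\varepsilon$, and $x\le1/2$ at that time.

From then on, while $x\le3/4$, $y$ does not increase, and $X$ grows by at least $\psi((\varepsilon-y^{k_0})/4)>0$ per step. So there is a first time $k_1$ with $x>3/4$.

A step starting from $x\le5/8$ raises $X$ by at most $v$. Since $\log(5/3)>1/2$, at least $1/(2v)$ such steps occur between $k_0$ and $k_1$. Thus

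$$k_1\ge\frac1{2v},\qquad Y^{k_1}\le\log\frac\varepsilon{1-\varepsilon}-\frac{b_0}{2v}.$$

*It returns too late.* Let $T=\lfloor b_0/(4b_1v)\rfloor$. For $k_1\le k\le k_1+T$ and small $\varepsilon$,

$$y^k\le2\varepsilon e^{-b_0/(4v)}\le\varepsilon/6.$$

So $x$ keeps increasing in this interval. As long as $x\le7/8$, each step raises $X$ by at least

$$\psi(\tfrac{5\varepsilon}{48})-\psi(-\tfrac{5\varepsilon}8)\ge10^{-p}v.$$

The inequality holds for small $\varepsilon$ because $\psi(5\varepsilon/48)/\psi(\varepsilon)\to(5/48)^p>10^{-p}$.

For small $\varepsilon$ we also have $Tv\ge b_0/(8b_1)$. At time $k_1+T$, therefore, either $x>7/8$ or $X\ge\log3+10^{-p}b_0/(8b_1)$. In both cases $x\ge3/4+4c_0$ for some $c_0>0$ independent of $\varepsilon$. The second column then has advantage $(1-y)(x-3/4)/2\ge c_0$. Since $k_1\to\infty$ as $\varepsilon\to0$, the theorem follows. □

### C.2 PROOF OF THEOREM 3.4

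**The game** Index the actions by $1,\dots,n$, cyclically. Let $M_{i,i-1}=1$ and $M_{i,i+1}=0$, and let all other entries be $1/2$. If $x=y$, then

$$A(i)=B(i)=\tfrac12\big(x(i-1)-x(i+1)\big).$$

Equal step sizes therefore preserve $x=y$.

Choose $a,t_0>0$ such that $\phi=1$ on $[-t_0,0]$ and

$$at^p\le\log\phi(t)\le\min\{2at^p,\ 1/(10p)\}\qquad\text{for }0\le t\le t_0.$$

Write $x(i)=m_i/\sum_jm_j$, where the weights evolve by $m_i^+=m_ie^{\ell_i}$ with $\ell_i=\log\phi(\eta_kA(i))\ge0$. Put $D_i=(m_{i-1}-m_{i+1})_+$. Then $\mathrm{Gap}=\max_iD_i/\sum_jm_j$, and $\ell_i=0$ whenever $D_i=0$. Moreover,

$$\ell_i\le2(D_i/D_j)^p\ell_j\qquad\text{if }D_j>0.\tag{13}$$

Since $e^{p\ell_i}\le e^{0.1}<1.11$,

$$p\,m_i^p\ell_i\le(m_i^+)^p-m_i^p\le1.11\,p\,m_i^p\ell_i,\qquad(m_i^+)^p\le1.11\,m_i^p.\tag{14}$$

**The invariant** Let $G=(4p)^{1/p}$, so that $1+1/p\le G\le4$. Fix $U\ge G$ large enough that $U^p\ge5p+3pn\log U$. Call a weight vector *ready* if, after a cyclic relabeling and a common rescaling,

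$$G\le\frac{m_{i+1}}{m_i}\le U\quad(3\le i\le n-1),\qquad\frac{m_3}U\le m_2\le m_4,\qquad m_{n-1}\le m_1\le m_n=1.\tag{15}$$

We start from the ready vector with $m_1=1$ and $m_i=G^{i-n}$ for $2\le i\le n$.

A *round* begins at a ready vector and ends at the first time that $m_2\ge1$ or $m_3>m_5$. We show that the second event never occurs and that a completed round produces a ready vector.

Before a round ends, $D_i=0$ for $4\le i\le n$. Thus only $m_1,m_2,m_3$ change, and they can only increase. Since $m_{n-1}/m_5\ge G^{n-6}\ge(4p)^{15}\ge10^9p$, throughout the round

$$m_5\le10^{-9}\min\{m_1,1\}/p.\tag{16}$$

As $m_3\le m_5$ at the start of every step, we have $D_2\ge m_1-m_5\ge m_1/2$ and $D_2^p\ge\frac34m_1^p$.

**First phase: steps starting with $m_1<G$** We claim that $\log m_2$ increases by at most $12$ in this phase. Suppose this holds up to the start of a given step. Since initially $m_2\le m_5$, (16) gives

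$$m_2\le e^{12}m_5\le2\cdot10^{-4}\min\{m_1,1\}/p.\tag{17}$$

Hence $D_1^p=(1-m_2)^p\ge3/4$. As $D_2\le m_1$, (13) and (14) yield

$$\ell_2\le\frac83m_1^p\ell_1\le\frac8{3p}\big((m_1^+)^p-m_1^p\big).$$

Summing through the given step bounds the increase by $\frac8{3p}\cdot1.11\cdot4p<12$. This proves the claim by induction. In particular, $m_2$ does not reach $1$ in this phase.

By (17), $D_3/D_2\le2m_2/m_1\le4\cdot10^{-4}/p$. Since $p\ge1$, (13) shows that $\log m_3$ increases by at most $2\cdot12\cdot4\cdot10^{-4}/p<0.01/p$.

**Second phase: steps starting with $m_1\ge G$** Now $D_2\ge G-m_5\ge1$ and $D_3\le m_2<1$. By (13) and (14),

$$\ell_3\le2m_2^p\ell_2\le\frac2p\big((m_2^+)^p-m_2^p\big).$$

These terms sum to at most $2.22/p$. Over the whole round, $\log m_3$ therefore increases by at most $2.23/p<2\log G$. Initially $m_5\ge G^2m_3$, so $m_3$ never exceeds $m_5$.

To bound $m_1$, use $D_1\le1$ and $D_2^p\ge\frac34m_1^p$. These give

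$$(m_1^+)^p-m_1^p\le1.11\,p\cdot\tfrac83\,\ell_2\le3p\,\ell_2.$$

The weight $m_2$ starts at no less than $U^{-(n-2)}$ and stays below $e^{1/(10p)}\le G$. Its logarithm thus increases by at most $n\log U$. Consequently

$$m_1^p\le1.11\cdot4p+3pn\log U\le U^p.$$

**Completing the induction** If the round ends, then

$$G\le m_1\le U,\qquad m_n=1\le m_2\le m_1,\qquad m_4/U\le m_3\le m_5.$$

Relabel action $i$ as $i-1$ and rescale. These inequalities, together with the unchanged ratios among $m_4,\dots,m_n$, are exactly (15). Hence every iteration belongs to a round, whether or not all rounds end.

In the first phase, $D_1\ge3/4$ and all weights are at most $4$, so $\mathrm{Gap}\ge3/(16n)$. In the second phase, $m_1$ is the largest weight and $D_2\ge m_1/2$, so $\mathrm{Gap}\ge1/(2n)$. Both bounds exceed $1/(6n)$.

**Step sizes** Every constant step size $\eta\le t_0$ satisfies the hypothesis. For larger $\eta$, replace $M$ entrywise by $\frac12+\frac{t_0}\eta(M-\frac12)$. The trajectory is then that of step size $t_0$ in the original game, and the gap is at least $t_0/(6n\eta)$.

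For the normalized step size, the induction shows that all probabilities are at least $\beta_0=U^{-n}/n$ as long as the hypothesis has held at all earlier iterations. Since $\sum_ix(i)(\eta A(i))_+^p\le cR^2\le c$, we get $\eta\max_iA(i)\le(c/\beta_0)^{1/p}$. Since $A$ has mean zero, $\|A\|_\infty\le\max_iA(i)/\beta_0$. The hypothesis therefore holds at every iteration when $c\le\beta_0(\beta_0t_0)^p$. □

### C.3 PROOF OF THEOREM 3.5

Theorem 3.1(a) with $p=192n$ shows that $1/(384n)$ is attainable.

For the upper bound, fix $\phi$ of order $p$ and a constant step size $\eta$. There are three cases.

1. *$\phi$ is two-sided.* Duplicate actions in the games of Theorem 3.3 to obtain $n\times n$ games, and split the initial probabilities among the copies. The dynamics and the gap are unchanged, so no positive exponent is attained.

2. *$\phi$ is one-sided and $p\le(n-6)/15$.* By Theorem 3.4, no positive exponent is attained.

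3. *$\phi$ is one-sided and $p>(n-6)/15$.* Let the first row of $M$ have all entries equal to $\varepsilon$, let the other rows be zero, and start from the uniform policies. Take $a,t_0$ as in Appendix C.2. If $\eta\varepsilon\le t_0$, each step increases the log-odds of the first row by at most $2a(\eta\varepsilon)^p$. For large $k$, choose $\varepsilon$ so that $2a(\eta\varepsilon)^pk=\log2$. Then $x^k(1)\le2/(n+1)\le1/2$, and
$$\mathrm{Gap}_k=\varepsilon\big(1-x^k(1)\big)\ge\varepsilon/2=\Omega(k^{-1/p}).$$
Any attained exponent is thus at most $1/p<15/(n-6)$. □
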